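# The Resolution Limit of Satellite Gravity Gradiometry with Regional Data and Random Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the spherical model of satellite gravity gradiometry when the second radial derivative is observed, in white noise of level $\varepsilon$, only on a compact region of the orbit sphere satisfying a cone condition. We prove that the problem has a sharp resolution limit as $\varepsilon\to0$. At the point $x$ and in the direction $v$, oscillations are recoverable up to the degree $(\kappa(x,v)+o(1))\ln\frac1\varepsilon$ and no further. Here $\kappa$ is the boundary derivative of an extremal plurisubharmonic function. For Gaussian noise this yields the exact asymptotic minimax risk over Sobolev balls: globally, on every open set, and, for smoothness greater than one, at every point. Ordinary Tikhonov regularization, with a parameter depending only on $\varepsilon$, attains the global and the pointwise constants. For two equal polar gaps the global constant is computed explicitly.

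**Key words.** Severely ill-posed problem, regional data, polar gap, Tikhonov regularization, minimax risk, relative extremal function.

## 1 Introduction

A gradiometer mission rarely provides data on a whole sphere. The inclination of the GOCE orbit left two polar caps of radius about $6.5^\circ$ unobserved, and regional gravity models deliberately use only a part of the measurements. One would like to know which details of the potential such data determine, and with what accuracy at a given place.

Let $R<r$ be the radii of the earth and of the orbit sphere, and put $\tau=\ln(r/R)$. We identify the $\mathcal L^2$-spaces of both spheres isometrically with $\mathcal L^2(\Omega)$, where $\Omega$ is the unit sphere. Let $\Pi_n$ be the projection onto the spherical harmonics of degree $n$. The potential $F$ on the earth is mapped to its second radial derivative at orbit height by

$$\Lambda=\sum_{n=0}^\infty\sigma_n\Pi_n,\qquad \sigma_n=\frac{(n+1)(n+2)}{r^2}\,e^{-\tau n}.\tag{1}$$

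Smoothness is measured in the Sobolev space $\mathcal H_s$ with $\|F\|_s^2=\sum(n+\frac12)^{2s}\|\Pi_nF\|^2$.

Throughout, the data region $\Gamma\subset\Omega$ is nonempty and compact, and it satisfies the following *cone condition*: every point of $\Gamma$ is the vertex of a spherical sector, of positive radius and angle, contained in $\Gamma$. Finite unions of closed Lipschitz domains qualify. The observation is

$$G^\varepsilon=AF+\varepsilon\xi,\qquad AF=(\Lambda F)|_\Gamma ,\tag{2}$$

where $\xi$ is a centered generalized random element of $\mathcal L^2(\Gamma)$ with identity covariance. The Tikhonov solution and its resolution operator are

$$F^\varepsilon_\gamma=T_\gamma G^\varepsilon,\qquad T_\gamma=(\gamma^2I+A^*A)^{-1}A^*,\qquad S_\gamma=T_\gamma A .\tag{3}$$

FREEDEN, PEREVERZEV (2001) advocated Tikhonov regularization wavelets because of their suitability for local data. Their error bound, of order $\ln^{-s}\frac1\varepsilon$, is proved for $\Gamma=\Omega$, where the problem is diagonal. Sharp results for diagonal severely ill-posed problems go back to EFROMOVICH (1997) and GOLUBEV, KHASMINSKII (1997). For $\Gamma\ne\Omega$ no singular system is known in closed form. There are numerical methods and error studies (e.g. SNEEUW, VAN GELDEREN (1997), SIMONS, DAHLEN (2006), MICHEL, SIMONS (2017)), and logarithmic stability estimates with unspecified constants for related problems (HUANG et al. (2026)).

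The closest mathematical results come from complex analysis. WIDOM (1964) found the exponential decay rate of the eigenvalues of truncated convolutions with analytic kernels on an interval. In several variables, the decay of the widths of classes of holomorphic functions is governed by a relative capacity; this is due to Zakharyuta and NIVOCHE (2004), see also BANDTLOW, NIVOCHE (2022). These theorems count singular values, whereas an error estimate requires the location of the singular functions in space and frequency. Nearest in spirit is FINSKI (2025). For high powers of a line bundle on a projective manifold, he shows that the rescaled logarithm of a Toeplitz operator is again asymptotically Toeplitz, with the initial speed of a Mabuchi geodesic as its symbol.

The purpose of this paper is to determine the resolution of (2). We construct a continuous function $\kappa(x,v)\in(0,1/\tau]$ of a point $x\in\Omega$ and a unit tangent vector $v$. Theorem 4.1 states that, up to a positive power of $\gamma$, the operator $S_\gamma$ reproduces a wave packet of position $x$, direction $v$ and degree $k$ if

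$$k\le(1-\eta)\,\kappa(x,v)\ln\tfrac1\gamma ,$$

and annihilates it if $k\ge(1+\eta)\kappa(x,v)\ln\frac1\gamma$. Here $\eta>0$ is arbitrary. Thus $1/\kappa$ is an effective altitude, which takes over the role of $\tau$ in (1).

Theorem 5.1 derives the exact global, regional and pointwise minimax risks. Section 6 describes $\kappa$ geometrically. It equals the full-data value $1/\tau$ exactly when the great circle through $(x,v)$ lies in $\Gamma$, although distant gaps have only an exponentially small effect. For a low orbit, polar gaps of radius $a\le\pi/4$ reduce the worst resolution by a factor asymptotic to $\cosh(\pi a/2\tau)$.

The letters $c,C$ denote positive constants that may change from line to line. Function spaces are complex, but the unknown potential in (2) is real.

## 2 Spherical wave packets

Since the resolution depends on the direction, we need a directional substitute for radial wavelets. We use exponentials of complex null vectors, as in the Bargmann-type transforms of II (1986) and WADA (1986).

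Let $\mathbb F$ be the set of orthonormal pairs $g=(x,v)$ in $\mathbb R^3$. The rotation group acts simply transitively on $\mathbb F$, with invariant probability measure $dg=(8\pi^2)^{-1}dv\,d\omega(x)$. For $\alpha=(x,v,k)\in\mathbb F\times(0,\infty)$ and $y\in\Omega$ put

$$W_\alpha(y)=\sqrt{k/\pi}\;e^{k((x-iv)\cdot y-1)},\qquad\text{so that}\qquad |W_\alpha(y)|^2=\frac k\pi e^{-k|x-y|^2}.\tag{4}$$

The function $((x-iv)\cdot y)^n$ is a spherical harmonic of degree $n$ with squared norm $4\pi\,4^nn!^2/(2n+1)!$. For $n\ge1$ it is orthogonal to its conjugate. Hence

$$p_n(k):=\|\Pi_nW_\alpha\|^2=2e^{-2k}\frac{(2k)^{2n+1}}{(2n+1)!}.$$

These are twice the odd probabilities of a Poisson law with mean $2k$. Therefore

$$\|W_\alpha\|^2=1-e^{-4k},\qquad \|\operatorname{Re}W_\alpha\|_s^2\sim\tfrac12k^{2s}\quad(k\to\infty,\ s\ge0).\tag{5}$$

Schur's orthogonality relations give

$$\int_{\mathbb F}|(F,W_{g,k})|^2dg=\sum_{n}\frac{p_n(k)}{2n+1}\|\Pi_nF\|^2 .\tag{6}$$

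We introduce the measure $d\mu=(2k-1)\,dk\,dg$, which is positive for $k>\frac12$. For a Borel set $B$ of parameters we define, as a weak integral,

$$F^B=\int_B(F,W_\alpha)W_\alpha\,d\mu(\alpha).$$

Since $\int_0^\infty(2k-1)p_n(k)dk=2n+1$, polarization of (6) shows that $F^B=F$ when $B$ is the whole parameter space. Since $\int_0^\infty(2k+1)p_n(k)dk\le3(2n+1)$, duality gives

$$\|F^B\|^2\le3\int_B|(F,W_\alpha)|^2d|\mu| .\tag{7}$$

At high frequencies we need sharp constants. Let $s\in\mathbb R$ and $B\subset\{k\ge k_0\}$. We claim that, as $k_0\to\infty$, uniformly in $B$, $F$ and $\phi$,

$$\int_Bk^{2s}|(F,W_\alpha)|^2d\mu\le(1+o(1))\|F\|_s^2,\tag{8}$$

$$\Big\|\int_B\phi(\alpha)W_\alpha\,d\mu\Big\|_s^2\le(1+o(1))\int_Bk^{2s}|\phi|^2d\mu .\tag{9}$$

By (6), a constant for (8) is the supremum over $n$ of

$$\big(n+\tfrac12\big)^{-2s}\int_{k_0}^\infty k^{2s}\,\frac{2k-1}{2n+1}\,p_n(k)\,dk .$$

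For fixed $n$ this tends to zero as $k_0\to\infty$. For large $n$ it is at most $(2n+2+2s)!\big/\big((2n+1)^{2s+1}(2n+1)!\big)$, with factorials understood as gamma functions, and this tends to one. This proves (8). Inequality (9) is the dual of (8) with $-s$ in place of $s$.

## 3 The resolution function

The data $\Lambda F$ extend holomorphically to a complex neighbourhood of the sphere, its Grauert tube (cf. BOUTET DE MONVEL (1978)). Let $X=\{z\in\mathbb C^3:z\cdot z=1\}$, the product being bilinear. For $g=(x,v)$ put

$$z_g(\theta)=x\cos\theta+v\sin\theta,\qquad\theta\in\mathbb C .$$

For real $\theta$ this is a great circle. With $g_\theta=(z_g(\theta),z_g'(\theta))\in\mathbb F$ we have $z_g(\theta+it)=z_{g_\theta}(it)$.

Every $z\in X$ can be written as $z_g(it)=x\cosh t+iv\sinh t$ with $t=\rho(z)\ge0$, and $g$ is unique if $t>0$. Moreover,

$$|z|^2=\cosh2\rho(z),\qquad\rho(z)=\max_{(x',v')\in\mathbb F}\ln|(x'-iv')\cdot z| .$$

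In particular $\rho$ is plurisubharmonic (psh). The tube is $D=\{z\in X:\rho(z)<\tau\}$.

We use three known facts.

* **(P1)** The upper semicontinuous regularization $u^*$ of the supremum $u$ of a family of psh functions, locally bounded above, is psh. It equals $u$ outside a pluripolar set (BEDFORD, TAYLOR (1982)).
* **(P2)** A pluripolar set meets the maximal totally real submanifold $\Omega$ in a set of surface measure zero (SADULLAEV (1976)).
* **(P3)** For every bounded psh function $\varphi$ on $D$ and every square-integrable $\bar\partial$-closed $(0,1)$-form $\Phi$, there is a solution of $\bar\partial f=\Phi$ with $\int_D|f|^2e^{-\varphi}\le C\int_D|\Phi|^2e^{-\varphi}$, where $C$ depends only on $\tau$.

Fact (P3) is the theorem of HÖRMANDER (1965), in the version of DEMAILLY (1982) for Stein manifolds, applied with the weight $\varphi+|z|^2$. The nowhere vanishing holomorphic form $z_1dz_2\wedge dz_3+z_2dz_3\wedge dz_1+z_3dz_1\wedge dz_2$ on $X$ identifies $(0,q)$-forms with $(2,q)$-forms.

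**The range of $\Lambda$.** For an orthonormal basis $Y_{n,m}$ of degree $n$, the addition theorem continues to

$$\sum_m|Y_{n,m}(z)|^2=\frac{2n+1}{4\pi}P_n(\cosh2\rho(z)).$$

The value $P_n(\cosh2t)$ of the Legendre polynomial is a convex combination of the numbers $e^{2jt}$, $|j|\le n$, in which $e^{2nt}$ has the weight $4^{-n}\binom{2n}n$. Thus

$$(2n+1)^{-1}e^{2nt}\le P_n(\cosh2t)\le e^{2nt}.$$

By the upper bound, the functions $\Lambda F$ with $\|F\|\le1$ are holomorphic and locally uniformly bounded in $D$.

Conversely, let $H$ be holomorphic in $D$. Its isotypic components under the rotation group are holomorphic, so they are the polynomial extensions of $H_n=\Pi_n(H|_\Omega)$. They are orthogonal on every orbit. Schur's relations therefore give

$$\int_{\mathbb F}|H(z_g(it))|^2dg=\frac1{4\pi}\sum_nP_n(\cosh2t)\|H_n\|^2 .$$

Integration over $\tau/2<t<\tau$ yields $\|H\|^2_{\mathcal L^2(D)}\ge c\sum(n+1)^{-2}e^{2\tau n}\|H_n\|^2$. In view of (1), every square-integrable holomorphic $H$ satisfies

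$$H|_\Omega=\Lambda E\quad\text{for some }E\text{ with }\|E\|\le C\|H\|_{\mathcal L^2(D)} .\tag{10}$$

**The extremal function.** The relative extremal function of $\Gamma$ in $D$ is

$$w=\sup\{u:\ u\text{ psh in }D,\ u\le0,\ u\le-1\text{ on }\Gamma\}.$$

We call the functions $u$ in this supremum competitors.

A psh function $u$ with $u\le-1$ almost everywhere on $\Gamma$ satisfies $u\le-1$ everywhere on $\Gamma$. Indeed, let $x\in\Gamma$. By the cone condition and Fubini's theorem there is a $g=(x,v)$ with $u(z_g(\theta))\le-1$ for almost all small $\theta>0$. By Wiener's criterion, a subset of full measure of an interval is not thin at the endpoints (see RANSFORD (1995)). Since $u\circ z_g$ is subharmonic, $u(x)\le-1$. This is our only use of the cone condition.

By (P1) and (P2) it follows that $w^*$ is a competitor. Hence $w$ is psh. The competitor $\rho/\tau-1$ and the maximum principle give

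$$\rho/\tau-1\le w<0\ \text{ in }D,\qquad w=-1\ \text{ on }\Gamma .\tag{11}$$

From now on $L=\ln\frac1\gamma$. We need an $\mathcal L^2$-version of the two-constants theorem. *If $K\subset D$ is compact and $u$ is continuous on $K$ with $u>w$, then for all sufficiently small $\gamma$*

$$\|F\|\le1,\quad\|AF\|\le\gamma\quad\Longrightarrow\quad|\Lambda F|\le e^{Lu}\ \text{ on }K.\tag{12}$$

Suppose that this fails for functions $F_j$ and levels $L_j\ge j$, and put $u_j=L_j^{-1}\ln|\Lambda F_j|$. The functions $V_j=(\sup_{i\ge j}u_i)^*$ decrease to a function $V\le0$ that is psh or identically $-\infty$. By (P1) and (P2), $V=\limsup u_j$ almost everywhere on $\Omega$. The series $\sum j^{-2}e^{2L_j}|\Lambda F_j|^2$ is integrable on $\Gamma$, so $V\le-1$ almost everywhere on $\Gamma$. Hence $V\le w$. But the compact sets $\{z\in K:V_j(z)\ge u(z)\}$ are nonempty and decreasing, and at a common point we have $V\ge u>w$. This contradiction proves (12).

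**The boundary derivative.** Consider the difference quotients

$$q_t(g)=\frac{w(z_g(it))}{t-\tau},\qquad0<t<\tau .$$

By (11), $0<q_t\le1/\tau$. For $\beta\in(0,1)$ the set $\{w<-1+\beta\}$ is an open neighbourhood of $\Gamma$. It therefore contains $O\Gamma$ for all rotations $O$ near the identity. For these $O$ the function $w(Oz)/(1-\beta)$ is a competitor, and so

$$q_t(Og)\ge(1-\beta)q_t(g)\qquad\text{for all }t,g.\tag{13}$$

Applying this to $O$ and $O^{-1}$, we see that the family $(q_t)$ is equicontinuous.

Fix $g$ and a smooth $2\pi$-periodic function $\phi\ge0$, and put

$$m(t)=\int_0^{2\pi}\phi(\theta)\,w(z_g(\theta+it))\,d\theta .$$

The function $w\circ z_g$ is subharmonic in the strip $|\operatorname{Im}\theta|<\tau$, with values in $[-1,0]$. Its mollifications decrease to it, and for each of them two integrations by parts give $m''\ge-\|\phi''\|_{\mathcal L^1}$. Hence $m(t)+\frac12\|\phi''\|_{\mathcal L^1}t^2$ is convex. As $m(t)\to0$ for $t\uparrow\tau$, the bounded quotient

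$$\frac{m(t)}{t-\tau}=\int_0^{2\pi}\phi(\theta)\,q_t(g_\theta)\,d\theta$$

has a limit. Since $g$ and $\phi$ are arbitrary, any two uniform limit points of $(q_t)$ coincide. By the Arzelà–Ascoli theorem, $q_t$ converges uniformly.

For $\phi=1$ the function $m$ is convex, so the quotient is positive and nondecreasing. The limit of $q_t$ is therefore not identically zero. By (13) its zero set is open, and it is also closed, so it is empty. Finally, $w(\bar z)=w(z)$, and $w$ decreases when $\Gamma$ grows. We have proved the following.

**THEOREM 3.1.** *The limit*

$$\kappa(x,v)=\lim_{t\uparrow\tau}\frac{w(x\cosh t+iv\sinh t)}{t-\tau}$$

*exists uniformly on $\mathbb F$. The function $\kappa$ is continuous, even in $v$ and nondecreasing in $\Gamma$, and $0<\kappa\le1/\tau$.*

We call $\kappa$ the *resolution function* of $\Gamma$. For $z=z_g(it)$ with $t>0$ we also write $\kappa(z)=\kappa(g)$.

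## 4 The resolution of Tikhonov regularization

Put $Q_\gamma=I-S_\gamma$. Both $S_\gamma$ and $Q_\gamma$ are self-adjoint contractions, and the spectral theorem gives

$$\|AQ_\gamma\|\le\frac\gamma2,\qquad\|T_\gamma\|\le\frac1{2\gamma}.\tag{14}$$

Fix $\eta\in(0,1)$. Let $\alpha=(g,k)$ with $g=(x,v)$, and let $z_0=z_g(i\tau)\in\partial D$. All choices below are uniform in $g$.

**Packets below the limit.** Let $k\le(1-\eta)\kappa(g)L$. We estimate $(F,W_\alpha)$ under the assumptions $\|F\|\le1$ and $\|AF\|\le\gamma$. To do so we express it as an integral of $G=\Lambda F$ over a sphere rotated by an imaginary angle.

Let $O_\theta$ be the rotation about the axis $x\times v$ with $O_\theta x=z_g(\theta)$, continued to complex $\theta$. Put $\zeta=x+iv$, so that $\zeta\cdot O_\theta y=e^{i\theta}\zeta\cdot y$. For $y\in\Omega$ we have $|O_{it}y|^2\le\cosh2t$, that is, $\rho(O_{it}y)\le|t|$. For real $\theta$,

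$$\int_\Omega G(O_\theta y)(\zeta\cdot y)^nd\omega(y)=e^{-in\theta}\sigma_n\int_\Omega F(y)(\zeta\cdot y)^nd\omega(y).$$

Both sides are holomorphic for $|\operatorname{Im}\theta|<\tau$, so we may take $\theta=it$ with $t=\tau-\delta$, $0<\delta<\tau$. We use $\int_0^1(1-q)q^ndq=1/((n+1)(n+2))$ and sum the exponential series. The result is the exact formula

$$(F,W_\alpha)=r^2\sqrt{k/\pi}\int_0^1(1-q)\int_\Omega G(O_{it}y)\,e^{k(qe^\delta\zeta\cdot y-1)}\,d\omega(y)\,dq .\tag{15}$$

By Theorem 3.1 there is a $\delta_1\in(0,\tau)$ such that

$$w(z)<(1-\eta/4)\,\kappa(z)(\rho(z)-\tau)\qquad\text{for }\tau-\delta_1\le\rho(z)<\tau .\tag{16}$$

If $x\cdot y>e^{-\delta}$, then $|x-y|^2<2\delta$, and $z=O_{it}y$ lies within $C\sqrt\delta$ of $z_0$. We fix $\delta<\delta_1$ so small that for all these $z$

$$\rho(z)\ge\tau-\delta_1,\qquad(1-\eta/4)\kappa(z)\ge(1-\eta/2)\kappa(g),$$

and also $(1-\eta)(e^\delta-1)\le(1-3\eta/4)\delta$. There are now two cases in (15).

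* Let $x\cdot y>e^{-\delta}$. We apply (12) on $\{\tau-\delta_1\le\rho\le\tau-\delta\}$ with the majorant (16), and obtain $|G(O_{it}y)|\le e^{-(1-\eta/2)\kappa(g)\delta L}$. The exponential factor has modulus at most $e^{k(e^\delta-1)}\le e^{(1-3\eta/4)\kappa(g)\delta L}$. The product is at most $e^{-\eta\kappa(g)\delta L/4}$.
* Let $x\cdot y\le e^{-\delta}$. Then the exponential factor has modulus at most one. We apply (12) on $K=\{\rho\le\tau-\delta\}$ with the negative constant $u=\frac12\max_Kw$, and obtain $|G(O_{it}y)|\le e^{-cL}$.

Since $k\le L/\tau$, it follows that $|(F,W_\alpha)|\le Ce^{-cL}$. By (14) this applies to $F=Q_\gamma F'$ for every $F'$ with $\|F'\|\le1$. Consequently

$$\|Q_\gamma W_\alpha\|\le Ce^{-cL}.\tag{17}$$

**Packets above the limit.** Let $k\ge(1+\eta)\kappa(g)L$. We change $W_\alpha$ slightly so that its data on $\Gamma$ fall below the level $\gamma$. By (1) and (4),

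$$G_0(z):=\Lambda W_\alpha(z)=r^{-2}\sqrt{k/\pi}\,(u^2+4u+2)\,e^{u-k},\qquad u=ke^{-\tau}\bar\zeta\cdot z .$$

Thus $|G_0|\le Ck^{5/2}e^{k\psi}$ on $D$, where $\psi(z)=e^{-\tau}\operatorname{Re}(\bar\zeta\cdot z)-1$. For $z=x'\cosh t+iv'\sinh t$ we have

$$\operatorname{Re}(\bar\zeta\cdot z)=x\cdot x'\cosh t+v\cdot v'\sinh t .$$

Hence $\psi\le e^{\rho-\tau}-1$, and $\psi<0$ on $\overline D\setminus\{z_0\}$. By Theorem 3.1 we can fix a new $\delta>0$ such that, for $z\in D$ with $|z-z_0|\le2\delta$, we have $\rho(z)>\tau/2$ and

$$w(z)\ge(1+\eta/4)\kappa(g)(\rho(z)-\tau)\ge(1+\eta/2)\kappa(g)\psi(z).$$

There is a $b>0$ with $\psi\le-b$ on $\overline D\cap\{|z-z_0|\ge\delta\}$.

Let $\chi$ be a smooth cutoff function of $|z-z_0|$, equal to one for $|z-z_0|\le\delta$ and to zero for $|z-z_0|\ge2\delta$. On the support of $\bar\partial\chi$ in $D$,

$$k\psi-Lw\le\big(k-(1+\eta/2)\kappa(g)L\big)\psi\le-b\eta k/4 .$$

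By (P3) with $\varphi=2Lw$, there is a solution of $\bar\partial f=G_0\bar\partial\chi$ with

$$\int_D|f|^2e^{-2Lw}\le Ce^{-2c_1k},\qquad c_1=b\eta/8 .\tag{18}$$

The function $H=(1-\chi)G_0+f$ is holomorphic in $D$. Since $w<0$, we have $\|H\|_{\mathcal L^2(D)}\le Ce^{-c_1k}$. By (10), $H|_\Omega=\Lambda E$ with $\|E\|\le Ce^{-c_1k}$.

On $\{\rho<\tau/2\}$ the cutoff vanishes, so $f=H-G_0$ is holomorphic there. We apply the mean value inequality and (18) in the neighbourhood $\{w<-1+\beta,\ \rho<\tau/2\}$ of $\Gamma$, and obtain

$$\sup_\Gamma|\Lambda(W_\alpha-E)|=\sup_\Gamma|f|\le C_\beta\,e^{-c_1k-(1-\beta)L}.$$

Choose $\beta\in(0,1)$ with $\beta\le\frac12c_1\min\kappa$. Then $\beta L\le c_1k/2$, so that $\|A(W_\alpha-E)\|\le C\gamma e^{-c_1k/2}$. Finally, (14) gives

$$\|S_\gamma W_\alpha\|\le\|E\|+(2\gamma)^{-1}\|A(W_\alpha-E)\| .$$

Together with (17) this proves the main result.

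**THEOREM 4.1.** *Let $\Gamma$ be compact and satisfy the cone condition. For every $\eta\in(0,1)$ there are $c,C>0$ such that the following holds for all sufficiently small $\gamma$ and all $\alpha=(x,v,k)$.*

*(i) If $k\le(1-\eta)\kappa(x,v)\ln\frac1\gamma$, then $\|W_\alpha-S_\gamma W_\alpha\|\le C\gamma^c$.*

*(ii) If $k\ge(1+\eta)\kappa(x,v)\ln\frac1\gamma$, then $\|S_\gamma W_\alpha\|\le Ce^{-ck}$. Moreover, there is a function $\widetilde W$ with $\|\widetilde W-W_\alpha\|\le Ce^{-ck}$ and $\|A\widetilde W\|\le C\gamma e^{-ck}$.*

The last assertion shows that the limit is a property of the data, whatever method is used to process them.

## 5 Exact error estimates

For a nonempty open set $U\subset\Omega$ put $\kappa_U=\inf\{\kappa(x,v):x\in U\}$. For $0<\eta\le\frac12$ we divide the parameter space into

$$B^-=\{k\le(1-\eta)\kappa L\},\qquad B^+=\{k\ge(1+\eta)\kappa L\}$$

and the remaining layer $B^0$. Integration of Theorem 4.1 gives

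$$\|Q_\gamma F^{B^-}\|+\|S_\gamma F^{B^+}\|\le Ce^{-cL}\|F\| .\tag{19}$$

The error $F-F_\gamma^\varepsilon=Q_\gamma F-\varepsilon T_\gamma\xi$ consists of a bias and a centered noise term, whose mean squares add.

**The variance.** From $T_\gamma=A^*(\gamma^2I+AA^*)^{-1}$, $\|\Pi_nA^*\|\le\sigma_n$ and (14) we obtain

$$\gamma\|\Pi_nT_\gamma\|\le\min(1,\sigma_n/\gamma),\qquad\|\Pi_nS_\gamma\|\le\min(1,\sigma_n/\gamma).$$

Since $\Pi_n$ has rank $2n+1$, it follows that

$$\mathbb E\|\varepsilon T_\gamma\xi\|_2^2\le C\varepsilon^2\gamma^{-2}L^6,\qquad\|S_\gamma F\|_s\le C_sL^s\|F\|\quad(s\ge0).\tag{20}$$

The Sobolev norm $\|\cdot\|_2$ dominates the maximum norm. For

$$\gamma(\varepsilon)=\varepsilon\exp\sqrt{\ln(1/\varepsilon)}\tag{21}$$

the variance is therefore smaller than every power of $1/L$, both in $\mathcal L^2$ and pointwise, while $L\sim\ln\frac1\varepsilon$.

**The global bias.** In the three bias estimates we assume $\|F\|_s\le1$. By (19), by (9) with index zero, and by (8),

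$$\|Q_\gamma F\|\le Ce^{-cL}+\|F^{B^0\cup B^+}\|\le(1+o(1))\big((1-\eta)\kappa_\Omega L\big)^{-s}.$$

Since $\eta$ is arbitrary,

$$\|Q_\gamma F\|\le(1+o(1))(\kappa_\Omega L)^{-s}.\tag{22}$$

**The pointwise bias.** Fix $x_0\in\Omega$ and put

$$\mathcal I_s(b_1,b_2)=\int_{b_1\kappa L\le k\le b_2\kappa L}k^{-2s}|W_\alpha(x_0)|^2d\mu,\qquad0<b_1<b_2,$$

where $b_2=\infty$ is allowed if $s>1$. Substitute $k=u\kappa(x,v)L$ and rescale $x-x_0$ by $L^{-1/2}$. By (4), the continuity of $\kappa$ and dominated convergence,

$$\mathcal I_s(b_1,b_2)\sim\frac{L^{2-2s}}{4\pi^2}\int_{b_1}^{b_2}u^{1-2s}du\int\kappa(x_0,v)^{2-2s}dv .\tag{23}$$

The last integral is over the unit circle of the tangent plane at $x_0$.

Let $s>1$. By (8) and (9) the reproducing integral of $Q_\gamma F\in\mathcal H_s$ converges in $\mathcal H_s$, and hence uniformly. Thus

$$Q_\gamma F(x_0)=\int(Q_\gamma F,W_\alpha)\,W_\alpha(x_0)\,d\mu .$$

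We estimate the three parts of this integral.

* The part over $B^-$ is $O(e^{-cL})$, by Theorem 4.1(i).
* The part over $B^0$ is at most $(1+o(1))\|Q_\gamma F\|\,\mathcal I_0(1-\eta,1+\eta)^{1/2}$, by (8). By (22) and (23) this is at most $C\sqrt\eta\,L^{1-s}$ for large $L$, with $C$ independent of $\eta$.
* On $B^+$, Theorem 4.1(ii) allows us to replace $Q_\gamma F$ by $F$, at a total cost $O(e^{-cL})$. By (8), the resulting integral is at most $(1+o(1))\mathcal I_s(1,\infty)^{1/2}$.

Since $\eta$ is arbitrary,

$$|Q_\gamma F(x_0)|^2\le(1+o(1))\,\mathcal I_s(1,\infty).\tag{24}$$

**The regional bias.** Theorem 4.1 does not prevent $Q_\gamma$ from carrying the layer $B^0$ from distant places into $U$. We suppress this effect by averaging over several regularization levels. For an integer $J\ge2$ let

$$\overline F{}^{\,\varepsilon}_J=\frac1J\sum_{j=1}^JF^\varepsilon_{\gamma_j},\qquad\gamma_j=\varepsilon^{1-j/J^2}.\tag{25}$$

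By (20) its variance is bounded by a positive power of $\varepsilon$. Write $L_0=\ln\frac1\varepsilon$, and let $B_j^\pm,B_j^0$ be the sets belonging to $\gamma_j$. Choose $\eta=\eta(J)$ so small that the layers $B_j^0$ are disjoint. By (19),

$$Q_{\gamma_j}F=F^{B_j^+}+Q_{\gamma_j}F^{B_j^0}+O(e^{-cL_0}).$$

All layers lie in $\{k\ge\kappa_\Omega L_0/4\}$. Hence (7) and (8) give

$$\frac1J\sum_j\|F^{B_j^0}\|\le J^{-1/2}\Big(\sum_j\|F^{B_j^0}\|^2\Big)^{1/2}\le CJ^{-1/2}L_0^{-s},$$

with $C$ independent of $J$.

By (4), the packets in $B_j^+$ with $\operatorname{dist}(x,U)>L_0^{-1/4}$ contribute $O(e^{-c\sqrt{L_0}})$ to $F^{B_j^+}$ on $U$. The other packets in $B_j^+$ have $k\ge(1-1/J)(\kappa_U-o(1))L_0$, and we apply (8) and (9) to them. Altogether,

$$\Big\|\frac1J\sum_jQ_{\gamma_j}F\Big\|_{\mathcal L^2(U)}\le\big(1+CJ^{-1/2}+o(1)\big)(\kappa_UL_0)^{-s}.\tag{26}$$

**Lower bounds.** Now let $\xi$ be Gaussian, and take $\gamma=\varepsilon$. Let $\ell(F)$ denote either $\|F\|_{\mathcal L^2(U)}$ or, if $s>1$, $|F(x_0)|$. Suppose that real functions $F_0$, depending on $\varepsilon$, satisfy

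$$\|F_0\|_s\le1+o(1),\qquad\|F_0\|\to0,\qquad\|S_\varepsilon F_0\|\le Ce^{-cL}.\tag{27}$$

Put $F_1=Q_\varepsilon F_0$. By (20), the quantity $\|F_1-F_0\|_s^2\le\|S_\varepsilon F_0\|\,\|S_\varepsilon F_0\|_{2s}$ is exponentially small. By (14), $\|AF_1\|=o(\varepsilon)$.

For suitable $M'\to M$, the two potentials $\pm M'F_1$ lie in the ball $\|F\|_s\le M$, and the total variation distance between their data distributions tends to zero. Every estimate $\widehat F$ satisfies

$$\ell(\widehat F-M'F_1)^2+\ell(\widehat F+M'F_1)^2\ge2M'^2\ell(F_1)^2 .$$

Integrating against the minimum of the two distributions, we find that the minimax risk is at least $(1-o(1))M^2\ell(F_0)^2-Ce^{-cL}$.

For the regional loss, take $x\in U$, any $v$, and $k=(1+\eta)\kappa(x,v)L$. Put $F_0=\operatorname{Re}W_\alpha/\|\operatorname{Re}W_\alpha\|_s$. By (4), (5) and Theorem 4.1(ii), condition (27) holds and $\ell(F_0)\sim k^{-s}$.

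For the pointwise loss, put $\mathcal I=\mathcal I_s(1+\eta,1/\eta)$ and

$$F_0=\mathcal I^{-1/2}\int_{(1+\eta)\kappa L\le k\le\kappa L/\eta}k^{-2s}\,\overline{W_\alpha(x_0)}\,W_\alpha\,d\mu .$$

This function is real because $\kappa$ is even in $v$. It satisfies (27) by (9) and Theorem 4.1(ii), and $F_0(x_0)^2=\mathcal I$.

We now let $\eta\to0$ and optimize over $(x,v)$ in the lower bounds, and let $J\to\infty$ in (26). With (20)–(24) this gives the following theorem.

**THEOREM 5.1.** *Let $\Gamma$ be compact and satisfy the cone condition, let $\xi$ be Gaussian, and let $M>0$. The infima below are over all estimators, and $\varepsilon\to0$.*

*(i) For $s>0$ and every nonempty open set $U\subset\Omega$,*

$$\inf_{\widehat F}\sup_{\|F\|_s\le M}\mathbb E\|\widehat F-F\|^2_{\mathcal L^2(U)}\sim M^2\Big(\kappa_U\ln\frac1\varepsilon\Big)^{-2s}.$$

*(ii) For $s>1$ and every $x\in\Omega$,*

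$$\inf_{\widehat F}\sup_{\|F\|_s\le M}\mathbb E|\widehat F(x)-F(x)|^2\sim\frac{M^2}{8\pi^2(s-1)}\Big(\ln\frac1\varepsilon\Big)^{2-2s}\int\kappa(x,v)^{2-2s}dv .$$

*(iii) The Tikhonov solution with the parameter (21) attains (i) for $U=\Omega$, and it attains (ii) at every point. For arbitrary $U$, the mean (25) attains (i) up to a factor $1+CJ^{-1/2}$, with $C$ independent of $J$ and $U$. These upper bounds hold for every centered noise with identity covariance.*

The parameters (21) and (25) use no knowledge of $s$, $M$, $U$ or $\kappa$.

## 6 Caps and polar gaps

We evaluate $\kappa$ by comparison with a problem in one variable. Let $Z\subset\mathbb R$ be a locally finite union of closed intervals of positive length. Let $h_Z$ be the bounded harmonic function on $\{|\operatorname{Im}\theta|<\tau\}\setminus Z$ with boundary values one on $Z$ and zero on the edges of the strip. For real $\theta$ put

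$$\nu_Z(\theta)=-\partial_th_Z(\theta+it)\big|_{t=\tau}.$$

This quantity increases with $Z$, and $\nu_{\mathbb R}=1/\tau$. If $Z\ne\mathbb R$, Hopf's lemma for $1-t/\tau-h_Z$ in the upper half of the strip shows that $\nu_Z<1/\tau$ everywhere.

If $z_g(Z)\subset\Gamma$, the maximum principle gives $w\circ z_g\le-h_Z$. Hence

$$\kappa(g_\theta)\ge\nu_Z(\theta).\tag{28}$$

*Equality holds in (28) if $\Gamma$ is a cap or band with axis $x$, $g=(x,v)$, and $Z=\{\theta\in\mathbb R:z_g(\theta)\in\Gamma\}$.* In this case $-h_Z$ is continuous, subharmonic, even and $2\pi$-periodic. It is therefore a subharmonic function $u(\cos\theta)$ of $\cos\theta$, defined in the open ellipse with semi-axes $\cosh\tau$ and $\sinh\tau$. The map $z\mapsto z\cdot x$ sends $D$ into this ellipse, because $(x'\cdot x)^2+(v'\cdot x)^2\le1$ for $(x',v')\in\mathbb F$. So $u(z\cdot x)$ is a competitor, and $w\circ z_g\ge-h_Z$.

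**Periodic gaps.** Put $\lambda=\pi/(2\tau)$, and let $Z=\mathbb R\setminus((-a,a)+\pi\mathbb Z)$ with $0<a<\pi/2$. The function

$$\mathcal P(\theta)=\sum_{j\in\mathbb Z}\sinh^{-2}\lambda(\theta+j\pi)$$

equals, up to a positive factor and a real additive constant, the Weierstrass function with periods $\pi$ and $2i\tau$. Inside the rectangle with vertices $0$, $\frac\pi2$, $\frac\pi2+i\tau$, $i\tau$ it takes no real values. Along the boundary, traversed in this order, it decreases from $+\infty$ to $-\infty$.

The principal branch of $f=(\mathcal P(a)-\mathcal P)^{-1/2}$ is thus imaginary on $(0,a)$ and positive on the rest of the boundary, apart from the points $0$ and $a$. The harmonic function $V(\theta)=\operatorname{Im}\int_a^\theta f$ vanishes on $[a,\frac\pi2]$. On the upper side it has the constant value $V_0=\int_0^\tau f(\frac\pi2+it)dt$, and on the rest of the boundary its normal derivative is zero. Reflection and uniqueness give $h_Z=1-V/V_0$. Hence

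$$\nu_Z(\theta)=f(\theta+i\tau)/V_0,\tag{29}$$

and this is smallest at $\theta=0$.

**One gap or one interval.** The same verification applies in the half-strip $\operatorname{Re}\theta>0$, $0<\operatorname{Im}\theta<\tau$.

For $Z=\mathbb R\setminus(-a,a)$ take $f=(\sinh^{-2}\lambda a-\sinh^{-2}\lambda\theta)^{-1/2}$. Then $V_0=\tau\sinh\lambda a$ and $f(i\tau)=\tanh\lambda a$.

For $Z=[-a,a]$ take $f=(\sinh^2\lambda a-\sinh^2\lambda\theta)^{-1/2}$, which is imaginary on $(a,\infty)$ and positive on the other boundary arcs. Then $V_0=\int_0^\tau f(it)dt\le\tau/\sinh\lambda a$ and $f(i\tau)=1/\cosh\lambda a$. Thus

$$\tau\,\nu_{\mathbb R\setminus(-a,a)}(0)=\frac1{\cosh\lambda a},\qquad\tau\,\nu_{[-a,a]}(0)\ge\tanh\lambda a .\tag{30}$$

**Return to the sphere.** If a great circle lies in $\Gamma$, then (28) gives $\kappa=1/\tau$ along it. Suppose instead that it passes through a point $y\notin\Gamma$. Then $\Gamma$ lies in the complement $\Gamma'$ of an open cap about $y$. Monotonicity and the case of equality in (28) for $\Gamma'$ give $\kappa<1/\tau$ along the whole circle.

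The same comparison, with the first formula in (30), bounds $\kappa$ at the centre of any cap that misses $\Gamma$. The second formula in (30) and (28) bound it at the centre of any cap contained in $\Gamma$.

Finally, let $\Gamma=\{|y_3|\le\cos a\}$. Along any great circle, parametrized from a highest point, $y_3=b\cos\theta$ with $0\le b\le1$. So (28) applies to every great circle with the periodic set $Z$ of (29), and equality holds on the meridians. We have obtained the following.

**THEOREM 6.1.** *Let $\Gamma$ be compact and satisfy the cone condition.*

*(i) $\kappa(x,v)=1/\tau$ if and only if the whole great circle through $x$ with direction $v$ lies in $\Gamma$.*

*(ii) If the cap of angular radius $a$ about $x$ lies in $\Gamma$, then $\tau\kappa(x,v)\ge\tanh\frac{\pi a}{2\tau}$ for all $v$. If the open cap misses $\Gamma$, then $\tau\kappa(x,v)\le1/\cosh\frac{\pi a}{2\tau}$ for all $v$.*

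*(iii) For two polar gaps, $\Gamma=\{|y_3|\le\cos a\}$ with $0<a<\pi/2$, the minimum of $\kappa$ is attained at the poles, and*

$$\frac1{\kappa_\Omega}=\int_0^\tau\left(\frac{\mathcal P(a)-\mathcal P(i\tau)}{\mathcal P(a)-\mathcal P(\frac\pi2+it)}\right)^{1/2}dt .$$

For a low orbit this formula simplifies. The series gives $\mathcal P(a)=\sinh^{-2}\lambda a+O(e^{-\lambda\pi})$, $\mathcal P(i\tau)=-1+O(e^{-\lambda\pi})$ and $\mathcal P(\frac\pi2+it)=O(e^{-\lambda\pi})$. Hence, as $\tau\to0$, uniformly for $a\le\pi/4$,

$$\frac1{\kappa_\Omega}=\tau\cosh\frac{\pi a}{2\tau}\,\Big(1+O\big(e^{-\pi(\pi-2a)/2\tau}\big)\Big).\tag{31}$$

**Spherical harmonic coefficients.** Let $Y=Y_{n,m}$ be the normalized complex harmonic of degree $n$ and order $m$. Wigner's formula for the rotations of a harmonic of extreme order gives

$$|(Y,W_\alpha)|^2=p_n(k)\binom{2n}{n+m}q^{n+m}(1-q)^{n-m},\qquad q=\frac{1-(x\times v)_3}2 .$$

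Under $dg$, the variable $q$ is uniform on $[0,1]$. The gamma density in $k$ and the beta density in $q$ show that, as $n\to\infty$, the measure $|(Y,W_\alpha)|^2d|\mu|$ concentrates where $k/n$ is near one and $|(x\times v)_3|$ is near $|m|/n$.

Suppose that $n/L\to b>0$ and $|m|/n\to\sin\vartheta$, with $0\le\vartheta\le\pi/2$. The compact set $\mathbb F_\vartheta=\{|(x\times v)_3|=\sin\vartheta\}$ consists of the frames whose great circle passes the poles at distance $\vartheta$. By (7) and (19), $\|Y-S_\gamma Y\|\to0$ if $b<\min_{\mathbb F_\vartheta}\kappa$, and $\|S_\gamma Y\|\to0$ if $b>\max_{\mathbb F_\vartheta}\kappa$. Theorem 6.1(i) now gives:

**COROLLARY 6.2.** *Let $\Gamma=\{|y_3|\le\cos a\}$, $0<a<\pi/2$. Suppose that $\gamma\to0$, $n/\ln\frac1\gamma\to b>0$ and $|m|/n\to\sin\vartheta$. If $\vartheta\ge a$, then $\|Y_{n,m}-S_\gamma Y_{n,m}\|\to0$ whenever $b<1/\tau$. If $\vartheta<a$, there is a $b_0<1/\tau$ such that $\|S_\gamma Y_{n,m}\|\to0$ whenever $b>b_0$.*

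This is an asymptotic form of the geodetic rule that polar gaps affect the wedge of orders $|m|\lesssim an$ (cf. SNEEUW, VAN GELDEREN (1997)).

## 7 Final Discussion

For $\Gamma=\Omega$ we have $\kappa\equiv1/\tau$, and the square root of the minimax risk is asymptotic to $M\ln^s(r/R)\ln^{-s}\frac1\varepsilon$. The constant of FREEDEN, PEREVERZEV (2001) is larger by the factor $2^s$, which corresponds to $\gamma=\varepsilon^{1/2}$. Those authors proposed an a posteriori parameter choice for unknown $s$. Theorem 5.1 shows that under Gaussian noise no such rule can improve on (21) in the leading term of the worst-case global or pointwise risk, even for regional data. It may still be useful at a fixed noise level.

For an illustration we take their values $R=6378$ km, $r-R=250$ km and $s=3/2$, so that $\tau\approx0.03845$. By (31), two polar gaps multiply the effective altitude at the poles, and the square root of the global minimax risk, by the following factors.

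| gap radius $a$ | effective altitude, $\cosh\frac{\pi a}{2\tau}$ | root of the risk, $\cosh^{3/2}\frac{\pi a}{2\tau}$ |
|---|---|---|
| $1^\circ$ | 1.27 | 1.42 |
| $2^\circ$ | 2.20 | 3.27 |
| $3^\circ$ | 4.30 | 8.93 |
| $4^\circ$ | 8.69 | 25.6 |
| $5^\circ$ | 17.7 | 74.4 |
| $6.5^\circ$ | 51.5 | 370 |

This loss is essentially confined to the vicinity of the gaps. By Theorem 6.1(ii), data on a single cap of angular radius $2\tau$, about 490 km on the ground, already give more than 99.6% of the full-data resolution at its centre, in every direction. This is a quantitative justification of regional modelling.

All these figures describe the leading term as $\varepsilon\to0$; we have not estimated the lower order terms. The proofs also use that the earth is a sphere and that one scalar quantity is observed on a concentric sphere. They do not cover the full gradient tensor or a varying altitude.
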